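# DIMENSION-FREE CONVEXITY CONDITIONS FOR FINITE AND SEMI-INFINITE CHANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Prékopa's log-concavity theorem to constraint functions $g(x,u)$ that are convex in $u$ and become jointly convex when $\frac\kappa2\|u\|^2$ is added. If $U$ is standard normal, or more generally 1-strongly log-concave, then $\Pr\{g(x,U)\le0\}$ is log-concave on the convex set where $\mathrm E\,g(x,U)\le-\kappa$. This margin is optimal, and it involves neither the dimensions nor the number of constraints.

We deduce that a joint linear chance constraint with a Gaussian coefficient matrix, whose entries have a covariance matrix of condition number at most $\chi$, defines a convex set at every risk level $\varepsilon\le e^{-2\chi}$. The size and the mean of the matrix are arbitrary, and its rows may be correlated. The exponent is optimal up to a constant factor. We also give dimension-free conditions under which the probability of failure is itself a convex function of the design.

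**Key words.** chance constraints, probability of failure, generalized max functions, log-concavity, eventual convexity, value-at-risk

**AMS subject classifications.** 90C15, 90C25, 90C34, 60E15

## 1. Introduction.

A design problem with a reliability requirement can be written as

$$\mathbf P\qquad \min\{f^0(x)+Kp(x)\mid x\in C,\ p(x)\le\varepsilon\},\tag{1.1}$$

where the set $C\subset\Re^n$ and the cost $f^0(\cdot)$ are convex, $K\ge0$, $\varepsilon\in(0,1)$, and

$$p(x):=\Pr\{g(x,U)>0\}\tag{1.2}$$

is the probability of failure. Here $U$ is a random vector in $\Re^d$ and $g$ is a limit-state function. When there are many failure modes, $g$ is typically a generalized max function,

$$g(x,u)=F(\psi(x,u)),\qquad \psi^j(x,u)=\max_{y\in Y_j}\phi^j(x,u,y),\quad j\in\mathbf m:=\{1,\dots,m\},\tag{1.3}$$

with finite or infinite sets $Y_j$. (Superscripts denote components.)

The classical finite example is the joint linear chance constraint

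$$\Pr\{\Xi x\le b\}\ge1-\varepsilon,\tag{1.4}$$

in which $\Xi$ is a Gaussian matrix.

A second example comes from structural design. Polak, Qi, and Sun [13] motivate their algorithms for generalized min-max problems, in part, by the problem of minimizing the cost of a structure plus its probability of failure. They replace that probability by a function of the maximum of $g(x,\cdot)$ over a ball. A maximum over $u$ inherits convexity in $x$ from $g$, whereas a probability in general does not. We ask when the original problem $\mathbf P$ is nevertheless convex.

The basic result is Prékopa's theorem [14] that marginals of log-concave functions are log-concave. It shows that $1-p(\cdot)$ is log-concave when $U$ has a log-concave density and $g$ is *jointly* convex. Joint convexity fails for the product of a design variable and a random variable.

For (1.4), convexity is known for $\varepsilon\le1/2$ when there is one row [7], or when all covariance blocks are multiples of one matrix (see [15]). Henrion and Strugarek [5] proved convexity for independent rows and small $\varepsilon$, with a threshold that depends on the means. Van Ackooij and Malick [17] and Laguel et al. [10] treat correlated rows and separately convex functions by integrating along rays. In the Gaussian case this argument needs the surface $\{g(x,\cdot)=0\}$ to lie at a distance of order $\sqrt d$ from the origin, so the admissible risk tends to zero as $d$ grows. For recent work on separable constraints see [18], and for approximations of $\mathbf P$ at small risk levels see [16].

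Our main theorem uses the following hypotheses.

*Assumption* 1.1.

(a) The sets $X\subset\Re^n$ and $\Omega\subset\Re^d$ are open and convex, with $C\subset X$. The vector $U$ has a density $e^{-V}$ on $\Omega$, where $V(u)-\frac12\|u\|^2$ is finite and convex.

(b) The function $g:X\times\Omega\to\Re$ is convex in $u$.

(c) For some $\kappa\ge0$, the function $g(x,u)+\frac\kappa2\|u\|^2$ is convex on $X\times\Omega$.

Part (a) covers the standard normal law and its truncations to convex sets. Given (b), part (c) holds with $\kappa=L^2/c$ if $\nabla_x^2g\succeq cI$ with $c>0$ and $\|\nabla^2_{xu}g\|\le L$. Both (b) and (c) are preserved under maxima.

Define the reliability and the mean safety margin by

$$R(x,t):=\Pr\{g(x,U)\le t\},\qquad \mu(x,t):=\mathrm E[\,t-g(x,U)\mid g(x,U)\le t\,],\tag{1.5}$$

with $\mu:=0$ when $R=0$. We prove that, under Assumption 1.1,

$$\log R\ \text{ is concave on every convex set on which }\ \mu>\kappa.\tag{1.6}$$

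The proof rests on two observations. First, the local proof of Prékopa's theorem [1, 3] produces a nonnegative term, the squared Sobolev norm of a vector field on the safe set, that is usually discarded. The lack of joint convexity costs only a boundary integral of the same field. The idea of paying for a boundary term with such a Sobolev term was used by Kolesnikov and Milman [9] for Brunn–Minkowski inequalities. Second, the constant in the required boundary inequality is at most $1/\mu$, in every dimension. This is the main new step, and we prove it by localization [11].

Section 2 contains the proof of (1.6) and its consequences for $\mathbf P$. In section 3 we apply it to (1.4), which does not satisfy Assumption 1.1(c) as it stands. Section 4 deals with the semi-infinite functions (1.3) and gives a separate result for functions that are not convex in $u$. The examples in section 5 show to what extent the thresholds are sharp, and section 6 concludes the paper.

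## 2. Convexity conditions.

We write $s_+:=\max\{s,0\}$. We begin with some properties of the margin.

**LEMMA 2.1.** *Suppose that $U$ has a log-concave density on an open convex set and that $g(x,\cdot)$ is convex there. Then $\mu(x,\cdot)$ is nondecreasing and $\mu(x,t)\ge t-\mathrm E\,g(x,U)$. If $\mu(x,t)>0$, then $\Pr\{g(x,U)=t\}=0$.*

*Proof.* Let $I(t):=\mathrm E(t-g(x,U))_+$, which is finite because $g(x,\cdot)$ has an affine minorant. The function $I$ is nondecreasing, its right derivative is $R(x,\cdot)$, and it is log-concave by Prékopa's theorem. Where $I=0$ we have $\mu=0$. Elsewhere $1/\mu=R/I$ is the right derivative of $\log I$, and hence is nonincreasing. Also, $\mu\ge I\ge t-\mathrm E\,g$. Finally, if $\mu>0$, then $t>\inf g(x,\cdot)$, so $\{g(x,\cdot)=t\}$ lies in the boundary of a convex set. □

Next we prove the boundary inequality on an interval.

**LEMMA 2.2.** *Suppose that $V\in C^2[a,b]$ and $V''\ge1$. Let $\bar u$ be the mean of the density proportional to $e^{-V}$ on $[a,b]$. Then, for all $f\in C^1[a,b]$,*

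$$\sum_{z\in\{a,b\}}|z-\bar u|\,f(z)^2e^{-V(z)}\le\int_a^b(f^2+f'^2)e^{-V}du.\tag{2.1}$$

*Proof.* Consider the Stein kernel

$$\tau(u):=e^{V(u)}\int_a^u(\bar u-z)e^{-V(z)}dz.$$

It is nonnegative, vanishes at $a$ and $b$, and satisfies $\tau'=V'\tau+\bar u-u$. Hence $\tau''-V'\tau'=V''\tau-1\ge\tau-1$. For $y:=1-\tau$ this gives

$$y''-V'y'-y\le0,\qquad y(z)=1,\quad y'(z)=z-\bar u\quad(z=a,b).$$

By the strong maximum principle [4, Theorem 3.5], a nonpositive interior minimum would force $y$ to be constant. Thus $y>0$, and $Y:=y'/y$ satisfies $Y'-V'Y\le1-Y^2$. It follows that

$$(Yf^2e^{-V})'\le(f^2-Y^2f^2+2Yff')e^{-V}\le(f^2+f'^2)e^{-V}.$$

Integration over $[a,b]$ yields (2.1). □

To pass to $\Re^d$ we use the localization lemma of Lovász and Simonovits [11], in the form given in [6, Theorem 2.1]. It states that if $h_1,h_2$ are lower semicontinuous integrable functions on $\Re^d$ with positive integrals, then there exist $u_0,u_1\in\Re^d$ and an affine function $\ell:[0,1]\to[0,\infty)$ such that

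$$\int_0^1\ell(s)^{d-1}h_i((1-s)u_0+su_1)\,ds>0,\qquad i=1,2.\tag{2.2}$$

We approximate the indicator of $\{g\le0\}$ by $e^{-\omega(g)}$, where

$$\omega(s):=N s_+^4,\qquad N>0.\tag{2.3}$$

**LEMMA 2.3.** *Let $D\subset\Re^d$ be bounded, open, and convex. Suppose that $V$ and $G$ are smooth near $\bar D$, with $\nabla^2V\succeq I$ and $\nabla^2G\succeq0$ on $\bar D$, and that for some $\delta>0$,*

$$\int_{D\cap\{G\le0\}}(-G-\delta)e^{-V}du>0.\tag{2.4}$$

*Let $W:=V+\omega(G)$. Then, for all $f\in C^1(\bar D)$,*

$$\delta\int_D\omega'(G)f^2e^{-W}du\le\int_D(f^2+\|\nabla f\|^2)e^{-W}du.\tag{2.5}$$

*Proof.* First let $d=1$. For $s>0$, let $[a,b]:=\{u\in\bar D\mid G(u)\le s\}$. Let $\bar u$ and $\bar G$ be the means of $u$ and $G$ on $[a,b]$ with respect to the weight $e^{-V}$. By (2.4) and Lemma 2.1, $s-\bar G>\delta$. Since $\min G<0$, every $z$ with $G(z)=s$ is an endpoint of $[a,b]$. At such a point, convexity gives

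$$G'(z)(z-\bar u)\ge s-\bar G>\delta.$$

Hence Lemma 2.2 implies that

$$\delta\sum_{z:\,G(z)=s}\frac{f(z)^2e^{-V(z)}}{|G'(z)|}\le\int_{D\cap\{G\le s\}}(f^2+f'^2)e^{-V}du.\tag{2.6}$$

Multiply (2.6) by $\omega'(s)e^{-\omega(s)}$ and integrate over $s>0$. The substitution $s=G(z)$ on the left and Fubini's theorem on the right give (2.5).

Now let $d$ be arbitrary, and suppose that (2.5) fails. On $\bar D$ put

$$h_1:=(-G-\delta)1_{\{G\le0\}}e^{-V},\qquad h_2:=(\delta\omega'(G)f^2-f^2-\|\nabla f\|^2)e^{-W}.$$

Replace $h_i$ by $\min\{h_i,0\}$ on $\partial D$, and extend it by zero outside $\bar D$. The resulting functions are lower semicontinuous and have positive integrals, so (2.2) holds for some $u_0,u_1,\ell$.

Where $h_1>0$ we have $G<0$, and therefore $h_2\le0$. Thus $u_0\ne u_1$. The segment $[u_0,u_1]$ meets $D$, and hence it meets $\partial D$ in at most two points. We can therefore shorten it to a compact segment in $D$ on which $\ell>0$, keeping both integrals positive.

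Parametrize this segment by arc length. The function $V-(d-1)\log\ell$ has second derivative at least 1, the restriction of $G$ is convex, and $|f'|\le\|\nabla f\|$. The two inequalities (2.2) now contradict the case $d=1$. □

The following proposition is the smooth case of our main theorem. The symbol $\nabla$ refers to $u$, and the subscript $\lambda$ denotes a partial derivative.

**PROPOSITION 2.4.** *Let $D$ and $V$ be as in Lemma 2.3, with $\partial D$ smooth. Suppose that $G(\lambda,u)$ is smooth near $[0,1]\times\bar D$ and convex in $u$, and that $G+\frac\kappa2\|u\|^2$ is convex. Suppose that, for some $\delta>\kappa$, every $G(\lambda,\cdot)$ satisfies (2.4). Then*

$$R_D(\lambda):=\int_{D\cap\{G(\lambda,\cdot)\le0\}}e^{-V}du$$

*is log-concave on $[0,1]$. If, in addition, $\|\nabla G\|\le S$ and $\delta>\kappa+S$, then $R_D$ is concave.*

*Proof.* Let $W:=V+\omega(G)$ and $\Lambda(\lambda):=-\log\int_De^{-W}du$, so that $e^{-\Lambda}\to R_D$ pointwise as $N\to\infty$. Fix $\lambda$, and let $\mathrm E_W$ denote expectation under the density proportional to $e^{-W(\lambda,\cdot)}$ on $D$. Then

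$$\Lambda'=\mathrm E_WW_\lambda,\qquad\Lambda''=\mathrm E_WW_{\lambda\lambda}-\mathrm E_W(W_\lambda-\Lambda')^2.\tag{2.7}$$

Let $\mathcal Lw:=\Delta w-\langle\nabla W,\nabla w\rangle$. Since $W_\lambda-\Lambda'$ has mean zero and $W\in C^{3,1}$, the equation $\mathcal Lw=W_\lambda-\Lambda'$ has a solution $w\in C^3(\bar D)$ with zero normal derivative on $\partial D$ (see [4, Chapter 6]). Put $v:=\nabla w$. Integration by parts gives

$$\mathrm E_W(\mathcal Lw)^2=-\mathrm E_W\langle\nabla W_\lambda,v\rangle.\tag{2.8}$$

The weighted Reilly formula [8, Theorem 1.1], whose boundary term is nonnegative for Neumann data on a convex domain, gives

$$\mathrm E_W(\mathcal Lw)^2\ge\mathrm E_W\big[\|\nabla v\|_F^2+\langle v,\nabla^2W\,v\rangle\big],\tag{2.9}$$

where $\|\cdot\|_F$ is the Frobenius norm. By (2.7) and (2.8),

$$\Lambda''=\mathrm E_W\big[W_{\lambda\lambda}+2\langle\nabla W_\lambda,v\rangle+(\mathcal Lw)^2\big].$$

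Let $\eta:=G_\lambda+\langle\nabla G,v\rangle$. The second derivative of $G$ in the direction $(1,v)$ is at least $-\kappa\|v\|^2$. Hence (2.9) yields

$$\begin{aligned}\Lambda''&\ge\mathrm E_W\big[W_{\lambda\lambda}+2\langle\nabla W_\lambda,v\rangle+\langle v,\nabla^2W\,v\rangle+\|\nabla v\|_F^2\big]\\&\ge\mathrm E_W\big[\omega''(G)\eta^2-\kappa\omega'(G)\|v\|^2+\|v\|^2+\|\nabla v\|_F^2\big].\end{aligned}$$

Applying Lemma 2.3 to each component of $v$, we obtain

$$\Lambda''\ge\mathrm E_W[\omega''(G)\eta^2]+(\delta-\kappa)\,\mathrm E_W[\omega'(G)\|v\|^2]\ge0.\tag{2.10}$$

Letting $N\to\infty$ proves the first assertion.

For the second, write

$$\Lambda'=\mathrm E_W[\omega'(G)\eta]-\mathrm E_W[\omega'(G)\langle\nabla G,v\rangle].$$

We have $\omega'^2=\frac43\omega\omega''$, and (2.5) with $f=1$ gives $\mathrm E_W\omega'(G)\le1/\delta$. The Cauchy–Schwarz inequality and (2.10) therefore imply that

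$$\Lambda'^2\le\Big(\tfrac43\mathrm E_W\omega(G)+\frac{S^2}{\delta(\delta-\kappa)}\Big)\Lambda''.\tag{2.11}$$

The second term in parentheses is less than 1. The first tends to zero uniformly in $\lambda$. Indeed, if $N\to\infty$ and $\lambda_N\to\lambda$, then the bounded function $\omega e^{-\omega}$, evaluated at $G(\lambda_N,u)$, tends to zero off the null set $\{G(\lambda,\cdot)=0\}$, while the normalizing integral tends to $R_D(\lambda)>0$.

Thus, for large $N$, $(e^{-\Lambda})''=(\Lambda'^2-\Lambda'')e^{-\Lambda}\le0$ on $[0,1]$, and the assertion follows in the limit. □

**THEOREM 2.5.** *Suppose that Assumption 1.1 holds.*

(i) *The function $\log R$ is concave on every convex subset of $\{(x,t)\mid\mu(x,t)>\kappa\}$. It is also concave on the convex set*

$$\{(x,t)\in X\times\Re\mid\mathrm E\,g(x,U)+\kappa\le t\}.\tag{2.12}$$

(ii) *If every $g(x,\cdot)$ is Lipschitz with constant $S$, then both statements hold for $R$ in place of $\log R$, with $\kappa+S$ in place of $\kappa$.*

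*Proof.* Let $\kappa':=\kappa$ in case (i) and $\kappa':=\kappa+S$ in case (ii). Consider a segment $(x_\lambda,t_\lambda)$, $\lambda\in[0,1]$, on which $\mu>\kappa'$, and let $G(\lambda,u):=g(x_\lambda,u)-t_\lambda$. Since $X$ is open, $G$ is defined for $\lambda$ in a neighborhood of $[0,1]$.

Choose increasing bounded open convex sets $D_i$ with smooth boundaries, such that $\bar D_i\subset\Omega$ and $\bigcup_iD_i=\Omega$. Let $G_i$ and $V_i$ be mollifications of $G$ and $V$, with errors at most $1/i$ on $[0,1]\times\bar D_i$. Mollification preserves all the convexity and Lipschitz hypotheses. Put

$$R_i(\lambda):=\int_{D_i\cap\{G_i\le0\}}e^{-V_i}du,\qquad I_i(\lambda):=\int_{D_i}(-G_i)_+e^{-V_i}du.$$

Suppose that $\lambda_i\to\lambda$ along a subsequence. By Lemma 2.1, the set $\{G(\lambda,\cdot)=0\}$ is null. Dominated convergence and Fatou's lemma give

$$R_i(\lambda_i)\to R(x_\lambda,t_\lambda)>0,\qquad\liminf I_i(\lambda_i)\ge\mu(x_\lambda,t_\lambda)R(x_\lambda,t_\lambda).$$

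Since $[0,1]$ is compact, there is therefore a $\delta>\kappa'$ such that $I_i>\delta R_i$ on $[0,1]$ for all large $i$. This is condition (2.4). Proposition 2.4 applies to $R_i$, and letting $i\to\infty$ proves the concavity on the segment.

The set (2.12), with $\kappa'$ in place of $\kappa$, is convex because $g(\cdot,u)$ is convex. By Lemma 2.1, $\mu>\kappa'$ on its translate by $(0,s)$ for every $s>0$. It remains to let $s\downarrow0$ and use the right continuity of $R(x,\cdot)$. □

To apply the theorem to $\mathbf P$, we introduce the value-at-risk

$$\rho_\varepsilon(x):=\min\{t\mid R(x,t)\ge1-\varepsilon\}.\tag{2.13}$$

The feasible set of $\mathbf P$ is $C_\varepsilon:=\{x\in C\mid\rho_\varepsilon(x)\le0\}$.

**THEOREM 2.6.** *Suppose that Assumption 1.1 holds and that*

$$\mu(x,\rho_\varepsilon(x))>\kappa\qquad\forall\,x\in C,\tag{2.14}$$

*as is the case if $\rho_\varepsilon(x)>\mathrm E\,g(x,U)+\kappa$ on $C$. Then $\rho_\varepsilon$ is convex on $C$, and hence $C_\varepsilon$ is convex.*

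*If every $g(x,\cdot)$ is $S$-Lipschitz and (2.14) holds with $\kappa+S$ in place of $\kappa$, then $p$ is convex on $C_\varepsilon$, so that $\mathbf P$ is a convex problem for every $K\ge0$.*

*Proof.* The support of $g(x,U)$ is an interval, because $\Omega$ is connected. Hence $R(x,t)<1-\varepsilon$ for $t<\rho_\varepsilon(x)$ and $R(x,t)>1-\varepsilon$ for $t>\rho_\varepsilon(x)$. Since $g$ is continuous, it follows that $\rho_\varepsilon$ is continuous. By Lemma 2.1, $\mu>\kappa$ on the epigraph of $\rho_\varepsilon$ over $C$.

Let $(x_\lambda,t_\lambda)$ be a segment with endpoints in this epigraph, and suppose that

$$s:=\max_{\lambda\in[0,1]}\{\rho_\varepsilon(x_\lambda)-t_\lambda\}>0.$$

The segment $(x_\lambda,t_\lambda+s)$ lies in the epigraph, so $\log R$ is concave on it. At its endpoints $R>1-\varepsilon$. At a maximizing $\lambda$, however, $R=1-\varepsilon$, because by Lemma 2.1 there is no atom at the quantile. This contradiction shows that $\rho_\varepsilon$ is convex. The last assertion follows from Theorem 2.5(ii) on $C_\varepsilon\times\{0\}$. □

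## 3. Convexity of finite systems with Gaussian coefficients.

We now turn to (1.4). We denote the standard normal distribution function by $\Phi$ and its density by $\gamma$. The estimates in the next lemma do not depend on the number $q$ of rows. The geometric argument for the second one is due to Nazarov [12].

**LEMMA 3.1.** *Let $Z$ be a nondegenerate centered Gaussian vector in $\Re^q$ with unit variances, and let $H(r):=\Pr\{Z\le r\}$. Suppose that $H(r)=1-\varepsilon$ with $\varepsilon\le e^{-2}$. Then $r^k\ge1$ for all $k\in\mathbf q$, and*

$$\partial_k^2H(r)\le-\tfrac45r^k\partial_kH(r),\qquad k\in\mathbf q,\tag{3.1}$$

$$\mathrm E\Big(\min_{k\in\mathbf q}r^k(r^k-Z^k)\Big)_+\ge\tfrac58\big(\log(1/\varepsilon)-1\big).\tag{3.2}$$

*Proof.* We have $r^k\ge1$ because $\Phi(r^k)\ge1-e^{-2}>\Phi(1)$. Let

$$\pi_k(z):=\Pr\{Z^l\le r^l\ \ \forall\,l\ne k\mid Z^k=z\}.$$

This function is smooth and positive, and it is log-concave by Prékopa's theorem. Since $\partial_kH(r)=\gamma(r^k)\pi_k(r^k)$, inequality (3.1) says that $(\log\pi_k)'(r^k)\le r^k/5$. If this were false, concavity and $\pi_k\le1$ would give $\pi_k(z)\le e^{-r^k(r^k-z)/5}$ for $z\le r^k$. Then

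$$H(r)=\int_{-\infty}^{r^k}\gamma(z)\pi_k(z)\,dz\le e^{-9(r^k)^2/50}\le e^{-9/50}<1-e^{-2},$$

a contradiction.

To prove (3.2), write $Z^k=\langle\theta_k,\zeta\rangle$, where $\zeta$ is standard normal and the $\theta_k$ are linearly independent unit vectors. For any $\tilde r\in\Re^q$, let $F_k$ be the $k$th facet of the polyhedron $\{z\mid\langle\theta_l,z\rangle\le\tilde r^l,\ l\in\mathbf q\}$. The sets $F_k+(0,\infty)\theta_k$ lie outside the polyhedron. They are pairwise disjoint, because the projection onto the polyhedron is unique. The $k$th set has Gaussian measure $\partial_kH(\tilde r)\Phi(-\tilde r^k)/\gamma(\tilde r^k)$. Therefore

$$\sum_{k\in\mathbf q}\partial_kH(\tilde r)\frac{\Phi(-\tilde r^k)}{\gamma(\tilde r^k)}\le1-H(\tilde r).\tag{3.3}$$

The ratio $\Phi(-z)/\gamma(z)=\int_0^\infty e^{-zy-y^2/2}dy$ is decreasing, and for $z\ge1$,

$$z\frac{\Phi(-z)}{\gamma(z)}=\int_0^\infty e^{-y-y^2/(2z^2)}dy\ge\frac{\Phi(-1)}{\gamma(1)}>\frac58.$$

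For $s\ge0$, take $\tilde r^k:=r^k-s/r^k$ and $e(s):=1-H(\tilde r)$. By (3.3) and the last two facts,

$$e'(s)=\sum_{k\in\mathbf q}\partial_kH(\tilde r)/r^k\le\tfrac85e(s),$$

so $e(s)\le\varepsilon\exp(8s/5)$. The left side of (3.2) equals $\int_0^\infty(1-e(s))\,ds$. Integrating up to $s=\frac58\log(1/\varepsilon)$ gives (3.2). □

**THEOREM 3.2.** *Let $\Xi$ be a centered Gaussian $q\times n$ matrix. Suppose that the covariance matrix of its $qn$ entries is $\succeq I$ and that the covariance matrix of each row is $\preceq\chi I$. If $0<\varepsilon\le e^{-2\chi}$, then the cone*

$$\{(x,b)\in\Re^n\times\Re^q\mid\Pr\{\Xi x\le b\}\ge1-\varepsilon\}\tag{3.4}$$

*is convex.*

*Proof.* Note that $\chi\ge1$. By appending an independent standard normal column if necessary, we may assume that $n\ge2$.

Let $\rho(x,b)$ be the $(1-\varepsilon)$-quantile of $\max_k((\Xi x)^k-b^k)$, so that (3.4) is the set $\{\rho\le0\}$. The function $\rho$ is positively homogeneous, and it is continuous by the argument in the proof of Theorem 2.6. Segments that avoid $\{x=0\}$ are dense among all segments. It therefore suffices to show that $\rho$ is smooth, with $\nabla^2\rho\succeq0$, where $x\ne0$.

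Write $\Xi$ as the sum of a matrix with independent standard normal entries and an independent matrix with rows $A_k^TU$, where $U$ is standard normal. Then $\|A_k\|^2\le\chi-1$, and $\Xi x$ has covariance $\Gamma(x)+\|x\|^2I$, where $\Gamma(x)_{kl}:=\langle A_kx,A_lx\rangle$. Let $\Psi(b,\Sigma)$ be the distribution function of $N(0,\Sigma)$, and let $\mathbf 1:=(1,\dots,1)$. For $x\ne0$, the equation

$$\Psi\big(b+\rho\mathbf 1,\ \Gamma(x)+\|x\|^2I\big)=1-\varepsilon\tag{3.5}$$

determines $\rho$, which is smooth by the implicit function theorem.

Fix $(x,b)$ with $x\ne0$ and a direction $(h,a)\in\Re^n\times\Re^q$. Let $\rho'$ and $\rho''$ be the derivatives of $\rho$ in this direction. By homogeneity and the identity $\rho(x,b+t\mathbf 1)=\rho(x,b)-t$, we may assume that $\|x\|=1$ and $\rho(x,b)=0$. The Hessian annihilates both $(x,b)$ and $(0,\mathbf 1)$, so we may also assume that $\langle h,x\rangle=0$ and $\rho'=0$. Define

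$$P(\lambda):=\Psi\big(b+\lambda a,\ \Gamma(x+\lambda h)+(1+\lambda^2\|h\|^2)I\big).$$

Differentiating (3.5), we find that $P'(0)=0$ and $P''(0)=-\rho''\sum_k\partial_k\Psi$, where $\partial_k:=\partial/\partial b^k$. Thus we must show that $P''(0)\le0$.

We do so by trading the growth of the variances for a shift of the right-hand side. Let

$$\sigma_k^2:=\|A_kx\|^2+1,\qquad r^k:=b^k/\sigma_k,\qquad w^k:=r^k/\sigma_k,$$

$$\tilde P(\lambda):=\Psi\big(b+\lambda a-\tfrac25\lambda^2\|h\|^2w,\ \Gamma(x+\lambda h)+I\big).$$

Lemma 3.1 applies to $Z^k:=(\Xi x)^k/\sigma_k$ and $r$, and in particular $w^k>0$. The functions $P$ and $\tilde P$ agree to first order at 0. By the heat equation $\partial\Psi/\partial\Sigma_{kk}=\frac12\partial_k^2\Psi$ and (3.1),

$$P''(0)-\tilde P''(0)=\|h\|^2\sum_{k\in\mathbf q}\big(\partial_k^2\Psi+\tfrac45w^k\partial_k\Psi\big)\le0.\tag{3.6}$$

Now $\tilde P(\lambda)$ is the probability that $\tilde g\le0$, where $(u,z)$ is standard normal and

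$$\tilde g(\lambda,u,z):=\max_{k\in\mathbf q}w^k\Big\{\langle A_k(x+\lambda h),u\rangle+z^k-b^k-\lambda a^k+\tfrac25\lambda^2\|h\|^2w^k\Big\}.$$

With $\kappa:=\frac54(\chi-1)$, each of the quadratic forms

$$\tfrac25(w^k)^2\|h\|^2\lambda^2+w^k\lambda\langle A_kh,u\rangle+\tfrac\kappa2\|u\|^2$$

is positive semidefinite. Hence $\tilde g$ satisfies Assumption 1.1 with this $\kappa$.

At $\lambda=0$, $-\tilde g$ has the law of $\min_kr^k(r^k-Z^k)$. By (3.2), its margin is at least $\frac58(2\chi-1)>\kappa$, and by continuity the margin exceeds $\kappa$ for all $\lambda$ near 0. Theorem 2.5 shows that $\log\tilde P$ is concave near 0. Since $\tilde P'(0)=0$, we get $\tilde P''(0)\le0$, and (3.6) completes the proof. □

**COROLLARY 3.3.** *Let $\Xi$ be a Gaussian matrix with arbitrary mean, and suppose that the covariance matrix of its entries is positive definite with condition number at most $\chi$. Then, for every $b$ and every $0<\varepsilon\le e^{-2\chi}$, the set of $x$ satisfying (1.4) is convex.*

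*Proof.* Divide $\Xi$ and $b$ by the square root of the smallest eigenvalue of the covariance matrix. The set in question is the preimage of the cone (3.4), formed with $\Xi-\mathrm E\,\Xi$, under the affine map $x\mapsto(x,b-(\mathrm E\,\Xi)x)$. □

*Remark.* Before $\chi$ is computed, the rows may be multiplied by positive numbers and $x$ may be transformed linearly. Deterministic columns can be absorbed in $b$, and a Gaussian right-hand side can be treated as one more column.

## 4. Convexity of generalized semi-infinite systems.

In this section $U$ is standard normal, $X\supset C$ is open and convex, and $\varepsilon=\Phi(-\beta)$. In structural design the load effect $g$ is usually compared with a random resistance. Accordingly, besides (1.2), we consider

$$p_s(x):=\Pr\{g(x,U)>sZ\},\tag{4.1}$$

where $s>0$ and $Z$ is a standard normal variable independent of $U$. Let

$$M(\beta):=\beta+\frac{\gamma(\beta)}{\Phi(\beta)}=\frac1{\Phi(\beta)}\int_{-\infty}^\beta\Phi(z)\,dz.\tag{4.2}$$

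### 4.1. Limit-state functions that are convex in the noise.

The conditions on $F$ and on the dependence on $x$ in the next assumption are modeled on Assumptions 1.1 and 2.4 of [13].

*Assumption* 4.1. The function $g$ has the form (1.3), and there are constants $c>0$, $L$, and $C_F$ such that

(a) $F$ is convex and continuously differentiable, and its partial derivatives are nonnegative with sum at most $C_F$;

(b) the sets $Y_j$ are compact, the functions $\phi^j$ are continuous, and they are twice continuously differentiable in $(x,u)\in X\times\Re^d$, with

$$\nabla_x^2\phi^j\succeq cI,\qquad\nabla_u^2\phi^j\succeq0,\qquad\|\nabla_{xu}^2\phi^j\|\le L.$$

**LEMMA 4.2.** *If Assumption 4.1 holds, then Assumption 1.1 holds with $\kappa=C_FL^2/c$.*

*Proof.* Convexity in $u$ is clear. The second derivative of $\phi^j$ in a direction $(h,v)$ is at least $c\|h\|^2-2L\|h\|\|v\|\ge-(L^2/c)\|v\|^2$. Hence, for $z_i=(x_i,u_i)$ and $\lambda\in[0,1]$,

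$$\psi^j((1-\lambda)z_0+\lambda z_1)\le(1-\lambda)\psi^j(z_0)+\lambda\psi^j(z_1)+\frac{L^2}{2c}\lambda(1-\lambda)\|u_1-u_0\|^2.$$

By Assumption 4.1(a), the same inequality holds for $g$ with the last term multiplied by $C_F$. □

**THEOREM 4.3.** *Suppose that Assumption 4.1 holds, and let $\kappa:=C_FL^2/c$.*

(i) *If $sM(\beta)>\kappa$, and in particular if $\beta\ge\kappa/s$, then $\{x\in C\mid p_s(x)\le\varepsilon\}$ is convex. If, moreover, $g$ is $S$-Lipschitz in $u$ and $sM(\beta)>\kappa+\sqrt{S^2+s^2}$, then $p_s$ is convex on this set.*

(ii) *Suppose that $g(x,u)=\max_{y\in Y}\{f(x,y)+\langle a(x,y),u\rangle\}$, and that for all $x\in C$,*

$$\min_{y\in Y}\|a(x,y)\|\ge s>0,\qquad\mathrm E\max_{y\in Y}\frac{\langle a(x,y),U\rangle}{\|a(x,y)\|}\le\bar w.$$

*If $\beta>\bar w+\kappa/s$, then $\{x\in C\mid p(x)\le\varepsilon\}$ is convex.*

*Proof.* (i) We apply Theorem 2.6 to $g(x,u)-sz$. Its reliability is $R(x,t)=\mathrm E\,\Phi((t-g(x,U))/s)$. The function $\gamma\circ\Phi^{-1}$ is concave, so Jensen's inequality gives $s\,\partial_tR\le\gamma(\Phi^{-1}(R))$. Thus $\Phi^{-1}(R(x,\cdot))$ is Lipschitz with constant $1/s$, and

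$$\mu(x,\rho_\varepsilon(x))=\frac1{\Phi(\beta)}\int_0^\infty R(x,\rho_\varepsilon(x)-t)\,dt\ge\frac1{\Phi(\beta)}\int_0^\infty\Phi(\beta-t/s)\,dt=sM(\beta).$$

Both assertions follow.

(ii) Let $t=\rho_\varepsilon(x)$ and $Z_y:=\langle a(x,y),U\rangle/\|a(x,y)\|$. Each single mode stays below $t$ with probability at least $\Phi(\beta)$, so $t-f(x,y)\ge\beta\|a(x,y)\|$. Hence $(t-g(x,U))_+\ge s(\beta-\max_yZ_y)$. It follows that $\mu(x,t)\ge s(\beta-\bar w)>\kappa$, and Theorem 2.6 applies. □

Since $M$ is increasing and $M(0)=\sqrt{2/\pi}$, part (i) gives a convex feasible set for every $\varepsilon\le1/2$ when $\kappa\le0.79\,s$. In part (ii) one can take $\bar w=\sqrt{2\log q}$ if $Y$ has $q$ elements.

### 4.2. Limit-state functions that are not convex in the noise.

With a random resistance, convexity in $u$ can be replaced by Lipschitz bounds. This result does not use section 2.

**THEOREM 4.4.** *Suppose that $g(\cdot,u)$ is $B$-Lipschitz and strongly convex with modulus $c>0$ on $X$, and that $g(x,\cdot)$ is $S$-Lipschitz, with $S>0$. Let*

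$$z^*:=\frac Ss\log\Big(1+\frac{B^2}{cs}\Big)+\frac s{2S}.$$

*If $\varepsilon<\frac12\Phi(-z^*)$, then $\{x\in C\mid p_s(x)\le\varepsilon\}$ is convex and $p_s$ is convex on it.*

*Proof.* Let $\xi:=(g(x,U)-t)/s$ and $\bar p(x,t):=\mathrm E\,\Phi(\xi)$, so that $p_s=\bar p(\cdot,0)$. We first show that $\bar p(\cdot,t)$ is convex on any segment on which it is less than $\frac12\Phi(-z^*)$. By mollifying in $x$, we may assume that $g$ has bounded continuous second derivatives in $x$. In a unit direction,

$$s\,\bar p''\ge c\,\mathrm E\gamma(\xi)-\frac{B^2}s\mathrm E[\xi_+\gamma(\xi)]\ge\gamma(1)\Big(c\Pr\{-1<\xi\le0\}-\frac{B^2}s\Pr\{\xi>0\}\Big).\tag{4.3}$$

If $\Pr\{\xi>0\}=0$, the right side is nonnegative. Otherwise write $\Pr\{\xi>0\}=\Phi(-z)$. This probability is at most $2\bar p$, so $z\ge z^*$.

The Gaussian isoperimetric inequality [2] states that the $a$-neighborhood of a set of measure $\Phi(-z)$ has measure at least $\Phi(a-z)$. With $a:=s/S$, it gives

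$$\Pr\{\xi>-1\}\ge\Phi(a-z)\ge e^{az-a^2/2}\Phi(-z)\ge\Big(1+\frac{B^2}{cs}\Big)\Pr\{\xi>0\}.$$

Hence $\bar p''\ge0$ by (4.3).

Now take a segment with feasible endpoints, and let $t\ge0$ be the least number such that $\bar p(\cdot,t)\le\varepsilon$ on it. If $t>0$, the maximum of $\bar p(\cdot,t)$ on the segment equals $\varepsilon$, while its values at the endpoints are smaller. This contradicts convexity. Therefore $t=0$, and both assertions follow. □

## 5. Some examples.

We now examine the sharpness of Theorems 2.5 and 3.2. Both examples use the identity

$$(\log\Phi(r))''=\frac{\gamma(r)}{\Phi(r)}\big(r''-M(r)r'^2\big),\tag{5.1}$$

valid for any smooth function $r$ of one variable.

*Example* 1. Let $a>0$, $X=(-a,a)$, $U\sim N(0,1)$, and

$$g(x,u):=\tfrac12x^2+(a+x)u-ar_0-bx.$$

Assumption 1.1 holds with $\kappa=1$. We have $R(x,0)=\Phi(r(x))$, where $(a+x)r(x)=ar_0+bx-\frac12x^2$. Thus $r(0)=r_0$ and $ar''(0)+2r'(0)=-1$. The margin at the origin is $\mu_0=aM(r_0)$. Choose $b$ so that $r'(0)=-1/\mu_0$. Then

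$$r''(0)-M(r_0)r'(0)^2=\frac1a\Big(\frac1{\mu_0}-1\Big).$$

By (5.1), log-concavity fails whenever $\mu_0<\kappa$. Since $a$ and $r_0$ are arbitrary, the threshold in (1.6) is exact at every level of reliability.

With two modes, convexity of the feasible set fails as well. Fix $\mu_0<1$ and let $\hat g(x,u):=\max\{g(x,u^1),g(-x,u^2)\}$, with $U$ standard normal in $\Re^2$. Again $\kappa=1$, and the reliability $\Phi(r(x))\Phi(r(-x))$ has a strict local minimum at 0. Moreover,

$$\mathrm E\,\hat g(0,U)=-\mu_0\frac{r_0-\pi^{-1/2}}{M(r_0)}\to-\mu_0\qquad\text{as }r_0\to\infty.$$

Hence, if $\kappa$ in (2.12) is multiplied by any constant less than 1, then $R$ need not even be quasi-concave on that set.

*Example* 2. Let $\chi>4$ and $e^{-(\chi-4)/8}\le\varepsilon<1$. Let $\Xi$ have two independent centered rows, with covariances $\mathrm{diag}(\chi,1)$ and $\mathrm{diag}(1,\chi)$. Define $r_0$ by $\Phi(r_0)^2=1-\varepsilon$, and consider the line

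$$x(\lambda)=(1+\lambda,1-\lambda),\qquad b(\lambda)=\sqrt{\chi+1}\,(r_0+a\lambda,\ r_0-a\lambda).$$

Along this line $\Pr\{\Xi x\le b\}=\Phi(r(\lambda))\Phi(r(-\lambda))$, where

$$r(\lambda)=\frac{r_0+a\lambda}{\sqrt{1+2\nu\lambda+\lambda^2}},\qquad\nu:=\frac{\chi-1}{\chi+1}.$$

We have $r''(0)=-2\nu r'(0)-(1-\nu^2)r_0$. Choose $a$ so that $r'(0)=-\nu/M(r_0)$. Then (5.1) is positive at 0 if and only if

$$r_0M(r_0)<\frac{\nu^2}{1-\nu^2}=\frac{(\chi-1)^2}{4\chi}.\tag{5.2}$$

This is clear if $r_0<0$. If $r_0\ge0$, then $\varepsilon\le2\Phi(-r_0)\le e^{-r_0^2/2}$, so $r_0^2\le\chi/4-1$. Consequently $r_0M(r_0)\le r_0^2+2\gamma(1)<\chi/4-1/2$, which implies (5.2).

The probability therefore has a strict local minimum, equal to $1-\varepsilon$, at $\lambda=0$. After a slight decrease of $r_0$, the midpoint is infeasible while two points $\pm\lambda$ remain feasible. Thus the cone (3.4) is not convex. Since $b(\lambda)$ is a linear function of $x(\lambda)$, it can be absorbed in the mean of $\Xi$. The conclusion of Corollary 3.3 then fails too.

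## 6. Conclusion.

We have shown that, for strongly log-concave noise and limit-state functions that are convex in the noise, a defect $\kappa$ in joint convexity is compensated by a mean safety margin greater than $\kappa$, and that in general no smaller margin suffices. Under the hypotheses of section 4, this makes the reliability problem that motivated the min-max model of [13] a convex problem on the set of sufficiently reliable designs.

For joint linear chance constraints with nondegenerate Gaussian coefficients, the risk level below which convexity holds for all sizes and all means lies between $e^{-2\chi}$ and $e^{-(\chi-4)/8}$. We have not determined the best constant in the exponent. Our results concern convexity only, and they do not address the cost of evaluating the probabilities.
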